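\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Z}{\mathbf{Z}}

\title{Exact Data Reduction for SVM and Least Absolute Deviations\\ via a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support vector machine (SVM) and least absolute deviations regression (LAD) can be trained faster if their non-support vectors are known in advance. The DVI theorem of Wang, Wonka and Ye identifies such vectors at a parameter value $C$ from a dual solution at another value $C_0$. Its existing proofs have two parts: duality links the primal and dual solutions, and a separate estimate confines the unknown solution to a ball. We show that the first part can be omitted. One comparison along a line segment bounds the \emph{primal} solution at $C$ directly by the \emph{dual} solution at $C_0$. When $C=C_0$ the ball has radius zero, and this is the required link. The proof uses no conjugate function, duality theorem, Lagrange multiplier or subdifferential. It gives the full theorem, for every loss in the original class and every choice of dual solutions.
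\end{abstract}

\section{Introduction}

SVM and LAD are standard tools for classification and robust regression, and both are usually trained over a grid of regularization parameters. In either model, the dual variable of a non-support vector sits at an endpoint of its feasible interval. A \emph{safe screening} rule determines some of these variables before the solver is run, so that a smaller problem yields the same model.

Safe screening was introduced for the features of sparse models by El Ghaoui et al.\ \cite{Ghaoui}, and for the data instances of SVM by Ogawa et al.\ \cite{Ogawa13}. Wang, Wonka and Ye \cite{WWY} then treated SVM and LAD together by applying variational inequalities to the dual problem. Their main result, the DVI theorem \cite[Theorem 7]{WWY}, is the subject of this paper.

Later work reached the underlying ball in other ways. Ogawa et al.\ \cite{Ogawa14} derived it for SVM from a lifted primal problem. Suzuki et al.\ \cite{Suzuki} obtained it for all convex losses from subgradients (see also \cite{Shibagaki}), and it is a special case of the general construction of Tran et al.\ \cite{RYU}. The subgradient route is the shortest we know and the closest to ours. However, it relates primal solutions, whereas the DVI theorem starts from one dual solution and determines components of another. A duality argument must therefore be supplied as well.

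In this paper, one estimate does both jobs. Given a dual solution at $C_0$, we write the primal objective at $C$ as a squared distance plus a convex function with a known minimizer. Moving toward that minimizer yields the ball, and setting $C_0=C$ yields the primal--dual relation. The ball and the rules are known; our contribution is this shorter route to them.

Section \ref{sec:basics} sets up the problems. The proof consists of Lemma \ref{lem:sign} there, the estimate in Section \ref{sec:estimate}, and the Cauchy--Schwarz step in Section \ref{sec:dvi}. Section \ref{sec:models} specializes the rules to SVM and LAD, Section \ref{sec:compare} compares the proof with earlier ones, and Section \ref{sec:conclusion} concludes.

\medskip
\noindent{\bf Notations:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\theta_i$ or $[\theta]_i$ for a component of $\theta$, and $[t]_+$ for $\max\{t,0\}$. Results of \cite{WWY} are numbered as in its arXiv version.

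\section{Basics and Motivations}\label{sec:basics}

We work in the setting of \cite{WWY}. For $i=1,\ldots,l$, we are given $\x_i\in\Re^n$ and scalars $y_i,a_i,b_i$. Put $\z_i=a_i\x_i$ and $\bar y_i=b_iy_i$, let $\Z$ be the matrix with rows $\z_i^T$, and define the residuals
\[
r_i(\w)=\langle\w,\z_i\rangle+\bar y_i .
\]
The loss $\varphi:\Re\to\Re_+$ is nonconstant, continuous and sublinear, that is, convex and positively homogeneous. Let $\alpha=-\varphi(-1)\le0$ and $\beta=\varphi(1)\ge0$. By homogeneity,
\begin{equation}\label{eq:phi}
\varphi(t)=\alpha t\ \text{ for }t\le0,\qquad \varphi(t)=\beta t\ \text{ for }t\ge0 .
\end{equation}
In particular, $\varphi(t)\ge st$ for all $t\in\Re$ and $s\in[\alpha,\beta]$. The interval $[\alpha,\beta]$ is the one used in \cite{WWY}.\footnote{There it is defined as the set on which $\sup_t\,(st-\varphi(t))$ is finite. By (\ref{eq:phi}), this supremum is $0$ for $s\in[\alpha,\beta]$ and $\infty$ otherwise. This remark only matches the notation and is not used in the proof.}

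For $C>0$, the primal and dual problems are
\begin{align}
\min_{\w\in\Re^n}\ P_C(\w)&:=\tfrac12\|\w\|^2+C\sum_{i=1}^l\varphi(r_i(\w)),\label{eq:primal}\\
\min_{\theta\in[\alpha,\beta]^l}\ g_C(\theta)&:=\tfrac C2\|\Z^T\theta\|^2-\sum_{i=1}^l\bar y_i\theta_i.\label{eq:dual}
\end{align}
Both minima are attained, because the objectives are continuous, $P_C(\w)\ge\frac12\|\w\|^2$, and the box is compact. Let $\w^*(C)$ and $\theta^*(C)$ denote \emph{arbitrary} minimizers. We assume no relation between the two problems. The non-support vectors at $C$ are indexed by
\[
\mathcal R=\{i:r_i(\w^*(C))<0\},\qquad \mathcal L=\{i:r_i(\w^*(C))>0\}.
\]

We need only one fact about problem (\ref{eq:dual}), the sign condition familiar from coordinate descent \cite{Hsieh}.

\begin{lemma}\label{lem:sign}
Let $\theta$ minimize $g_C$ over $[\alpha,\beta]^l$. Then
\[
r_i(-C\Z^T\theta)<0\ \Rightarrow\ \theta_i=\alpha,\qquad
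r_i(-C\Z^T\theta)>0\ \Rightarrow\ \theta_i=\beta .
\]
\end{lemma}

\begin{proof}
We have $\partial g_C/\partial\theta_i=C\langle\Z^T\theta,\z_i\rangle-\bar y_i=-r_i(-C\Z^T\theta)$. If this is positive and $\theta_i>\alpha$, a small decrease of $\theta_i$ lowers $g_C$. If it is negative and $\theta_i<\beta$, a small increase does.
\end{proof}

To screen an instance, we thus need to locate $\w^*(C)$ well enough to know the sign of its residual, and to identify $\w^*(C)$ with $-C\Z^T\theta^*(C)$. The next theorem does both.

\section{Estimation of the Primal Optimal Solution}\label{sec:estimate}

\begin{theorem}\label{thm:ball}
Let $C,C_0>0$, possibly equal, and let $\uu=\Z^T\theta^*(C_0)$. Then
\begin{equation}\label{eq:ball}
\left\|\w^*(C)+\tfrac{C+C_0}{2}\,\uu\right\|\le\tfrac{|C-C_0|}{2}\,\|\uu\| .
\end{equation}
\end{theorem}

\begin{proof}
Write $\theta=\theta^*(C_0)$ and $\w^*=\w^*(C)$. The function
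\[
H(\w)=\sum_{i=1}^l\big[\varphi(r_i(\w))-\theta_i\,r_i(\w)\big]
\]
is convex and nonnegative, and $H(-C_0\uu)=0$ by Lemma \ref{lem:sign} and (\ref{eq:phi}). Since $\sum_i\theta_ir_i(\w)$ equals $\langle\w,\uu\rangle$ plus a constant,
\begin{equation}\label{eq:split}
P_C(\w)=\tfrac12\|\w+C\uu\|^2+C\,H(\w)+\text{const}.
\end{equation}
Move from $\w^*$ toward $-C_0\uu$: for $0<s\le1$, let $\w_s=\w^*-s(\w^*+C_0\uu)$. Convexity gives $H(\w_s)\le(1-s)H(\w^*)\le H(\w^*)$, so by (\ref{eq:split}),
\[
0\le P_C(\w_s)-P_C(\w^*)\le-s\,\langle\w^*+C\uu,\ \w^*+C_0\uu\rangle+\tfrac{s^2}{2}\|\w^*+C_0\uu\|^2 .
\]
Dividing by $s$ and letting $s\to0$, we obtain
\[
0\ge\langle\w^*+C\uu,\ \w^*+C_0\uu\rangle
=\left\|\w^*+\tfrac{C+C_0}{2}\uu\right\|^2-\left(\tfrac{C-C_0}{2}\right)^2\|\uu\|^2 .\qedhere
\]
\end{proof}

Geometrically, (\ref{eq:ball}) is the ball whose diameter joins $-C_0\uu$ and $-C\uu$. From any point outside it, a short step toward $-C_0\uu$ lowers the first term of (\ref{eq:split}) and does not raise the second.

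Taking $C_0=C$ in Theorem \ref{thm:ball} makes the radius zero. Hence every dual solution satisfies
\begin{equation}\label{eq:link}
\w^*(C)=-C\Z^T\theta^*(C).
\end{equation}
There is no circularity here, since the proof never assumed that $-C_0\uu$ solves a primal problem. Substituting (\ref{eq:link}) into (\ref{eq:ball}) and dividing by $C$ also recovers the dual estimate \cite[Theorem 6]{WWY}, although we do not need it.

\section{The DVI Rules}\label{sec:dvi}

We can now prove the main theorem. The case $C>C_0$ is exactly \cite[Theorem 7]{WWY}.

\begin{theorem}[DVI]\label{thm:dvi}
Let $C,C_0>0$, and let $\theta^*(C_0)$ and $\theta^*(C)$ be any solutions of (\ref{eq:dual}) at these values. If
\[
\tfrac{C+C_0}{2}\langle\Z^T\theta^*(C_0),a_i\x_i\rangle-\tfrac{|C-C_0|}{2}\|\Z^T\theta^*(C_0)\|\,\|a_i\x_i\|>b_iy_i,
\]
then $i\in\mathcal R$ and $[\theta^*(C)]_i=\alpha$. If
\[
\tfrac{C+C_0}{2}\langle\Z^T\theta^*(C_0),a_i\x_i\rangle+\tfrac{|C-C_0|}{2}\|\Z^T\theta^*(C_0)\|\,\|a_i\x_i\|<b_iy_i,
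\]
then $i\in\mathcal L$ and $[\theta^*(C)]_i=\beta$.
\end{theorem}

\begin{proof}
With $\uu=\Z^T\theta^*(C_0)$, the bound (\ref{eq:ball}) and the Cauchy--Schwarz inequality give
\[
\left|\,r_i(\w^*(C))-\bar y_i+\tfrac{C+C_0}{2}\langle\uu,\z_i\rangle\right|\le\tfrac{|C-C_0|}{2}\|\uu\|\,\|\z_i\| .
\]
So $r_i(\w^*(C))$ is negative under the first condition and positive under the second. By (\ref{eq:link}) and Lemma \ref{lem:sign}, $[\theta^*(C)]_i$ equals $\alpha$ in the first case and $\beta$ in the second.
\end{proof}

On a grid $0<C_1<\cdots<C_{\mathcal K}$, Theorem \ref{thm:dvi} applied to consecutive values is the sequential rule \cite[Corollary 8]{WWY}. Replacing $\Z^T\theta^*(C_k)$ by $-\w^*(C_k)/C_k$, as (\ref{eq:link}) allows, gives its primal form \cite[Corollary 9]{WWY}.

\begin{corollary}\label{cor:seq}
For $1\le k<\mathcal K$, let $\m_k=\frac{C_{k+1}+C_k}{2C_k}\w^*(C_k)$ and $\rho_k=\frac{C_{k+1}-C_k}{2C_k}\|\w^*(C_k)\|$. Then, at $C_{k+1}$,
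\begin{align*}
r_i(\m_k)<-\rho_k\|\z_i\|\ &\Rightarrow\ i\in\mathcal R\ \text{ and }\ [\theta^*(C_{k+1})]_i=\alpha,\\
r_i(\m_k)>\rho_k\|\z_i\|\ &\Rightarrow\ i\in\mathcal L\ \text{ and }\ [\theta^*(C_{k+1})]_i=\beta .
\end{align*}
\end{corollary}

\section{Screening Rules for SVM and LAD}\label{sec:models}

The rules of \cite{WWY} for the two models follow by substitution.

\subsection{DVI rules for SVM}

Here $y_i\in\{1,-1\}$, $\varphi(t)=[t]_+$, $a_i=-y_i$ and $b_i=y_i$. Thus $[\alpha,\beta]=[0,1]$, and Corollary \ref{cor:seq} reads
\begin{align*}
y_i\langle\m_k,\x_i\rangle-\rho_k\|\x_i\|>1\ &\Rightarrow\ [\theta^*(C_{k+1})]_i=0,\\
y_i\langle\m_k,\x_i\rangle+\rho_k\|\x_i\|<1\ &\Rightarrow\ [\theta^*(C_{k+1})]_i=1 .
\end{align*}

\subsection{DVI rules for LAD}

Here $\varphi(t)=|t|$, $a_i=-1$ and $b_i=1$. Thus $[\alpha,\beta]=[-1,1]$, and Corollary \ref{cor:seq} reads
\begin{align*}
\langle\m_k,\x_i\rangle-\rho_k\|\x_i\|>y_i\ &\Rightarrow\ [\theta^*(C_{k+1})]_i=-1,\\
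\langle\m_k,\x_i\rangle+\rho_k\|\x_i\|<y_i\ &\Rightarrow\ [\theta^*(C_{k+1})]_i=1 .
\end{align*}

\section{Comparison with Existing Proofs}\label{sec:compare}

We compare complete routes from problems (\ref{eq:primal}) and (\ref{eq:dual}) to Theorem \ref{thm:dvi}. All of them need some form of Lemma \ref{lem:sign}, and all end by bounding a linear function on a ball. They differ in what lies between.

\medskip
\noindent{\bf The dual route.} The proof in \cite{WWY} derives (\ref{eq:link}) from the biconjugation theorem, the representation of sublinear functions as support functions, and strong duality. It then obtains the ball by adding two variational inequalities, one at $C_0$ and one at $C$.

\medskip
\noindent{\bf The primal routes.} The proof in \cite{Ogawa14} treats the hinge loss. It combines two optimality conditions of a lifted problem with $2^l$ constraints, and takes the primal--dual conditions of SVM as known. The subgradient bounds \cite[Theorems 1 and 2]{Suzuki} cover all convex losses and both orders of $C$ and $C_0$. In its shortest form, this route uses the subdifferential sum rule to see that $-\w^*(C)/C$ is a subgradient of the total loss at $\w^*(C)$, does the same at $C_0$, and adds the two subgradient inequalities. Relation (\ref{eq:link}) must still be proved or quoted to reach Theorem \ref{thm:dvi}.

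\medskip
\noindent{\bf The duality gap route.} The ball of \cite[Theorem 4.1]{RYU} is much more general than (\ref{eq:ball}). It rests on strong duality and two applications of a refined Fenchel--Young inequality.

\medskip
\noindent{\bf The present proof.} Each route above needs a duality argument and a pair of inequalities. For our problems the duality argument can be made elementary, by checking complementary slackness by hand, but it remains a separate step. The proof of Theorem \ref{thm:ball} replaces both the duality argument and the pair by the one comparison $P_C(\w^*)\le P_C(\w_s)$.

Its ingredients are classical. The function $H$ is the Fenchel--Young gap of the loss, and (\ref{eq:split}) is the usual decomposition of the duality gap, used for instance in dual coordinate ascent \cite{SDCA}. The limit $s\to0$ is the textbook proof of the obtuse-angle property of projections, which is turned into a screening ball in \cite{Sasvi} and \cite[Section 5.2]{WWY}. The ball (\ref{eq:ball}) is that of \cite[Theorem 1]{Suzuki} for the point $-C_0\uu$ and the subgradient $\uu$. What we have not seen in earlier work is the derivation of this ball from the sign condition alone, before any link between the two problems is known, so that it supplies the link itself.

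\section{Conclusion}\label{sec:conclusion}

We have proved the DVI theorem for SVM, LAD and the whole sublinear class of \cite{WWY} from the sign of a partial derivative, one comparison along a segment, and the Cauchy--Schwarz inequality. The saving comes from estimating a primal solution by a dual solution at a possibly different parameter value. The primal--dual relation, on which the earlier proofs depend, is then the zero-radius case of the screening ball.

\end{document}
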